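# A Low-Memory Zeroth-Order Frank-Wolfe Framework with a Tight Memory-Query Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced zeroth-order Frank-Wolfe methods store a dense estimate of the gradient, although their iterates can be kept sparse. We ask how much of this estimate has to be remembered. Consider an $L$-smooth average of $n$ functions on the $d$-dimensional simplex or $\ell_1$ ball. Let $\varepsilon$ be the target Frank-Wolfe gap, put $K=L/\varepsilon$, and let $d\ge K^4$. About $K$ bits of memory are necessary. For convex objectives, $\widetilde O(K)$ bits already give the optimal $\widetilde\Theta(nd)$ function queries. For non-convex objectives, the optimal number of queries with $S\ge\widetilde\Omega(K)$ bits is
$$\widetilde\Theta\Big(nd\,\Big(1+\frac{K^{4/3}}{S}\Big)\Big).$$
So the $d$ entries of the estimate can be replaced by $\widetilde O(K^{4/3})$ bits at no cost in queries, and the exponent $4/3$ cannot be lowered. The lower bound covers all randomized algorithms, with exact function values at arbitrary points.

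## 1. Introduction

We study the problem
$$\min_{x\in\mathcal X} f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$
where only values of the $f_i$ can be queried and $\mathcal X$ is the probability simplex in $\mathbb R^d$. Appendix D transfers the results to the $\ell_1$ ball.

The gradient need not vanish at a constrained solution, so random-direction gradient estimates stay noisy there. Ye et al. (2025) remove this noise by maintaining a running estimate $g_t\in\mathbb R^d$. One of their motivations is limited memory, and two of their three experiments use the $\ell_1$ ball. On that set a Frank-Wolfe iterate can be kept as a short list of vertices, so the storage is dominated by $g_t$. This suggests a question: *how much of $g_t$ does a Frank-Wolfe method need to remember?*

Remembering nothing is expensive, because each step then recomputes $d$ partial derivatives. Sparse recovery does not apply directly either, because the gradient can be dense and much larger than $L$.

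The answer comes from the following count. Group the partial derivatives at a fixed point into levels of width about $\varepsilon$. We show that $\widetilde O(K)$ bits per level are enough to supply Frank-Wolfe vertices. The method needs a higher level only after the objective has raised all coordinates of the lower ones. Raising $p$ levels of $K$ coordinates each changes the gradient by about $pK(p\varepsilon)^2$ in squared norm, and smoothness allows only $O(L^2)$. Hence $p\lesssim K^{1/3}$, and about $K^{4/3}$ bits suffice. A non-convex objective can force an algorithm through this many levels, one after another. A convex objective cannot.

### 1.1. Related Work

**Table 1.** Complexities for $d\ge K^4$, without logarithmic factors. In the first three rows, $K$ is formed with the smoothness constant of the components, and the additive term $nd$ is omitted.

| Method | Memory | Convex queries | Non-convex queries |
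|---|---|---|---|
| Huang et al. (2020) | $d$ | – | $d\sqrt n\,K^2$ |
| Wei et al. (2021) | $d$ | $d\sqrt{nK}$ | – |
| Ye et al. (2025) | $d$ | $d\sqrt n\,K$ | $d^{3/2}\sqrt n\,K^2$ |
| Frank-Wolfe, recomputing every gradient | $K$ (convex), $K^2$ (non-convex) | $ndK$ | $ndK^2$ |
| Theorems 1 and 2 | any $S\ge K$ | $nd$ | $nd(1+K^{4/3}/S)$ |
| Theorem 3 (lower bound) | $S\ge K$ is necessary | $nd$ | $nd(1+K^{4/3}/S)$ |

Zhang and Tang (2026) trade memory against batch size in zeroth-order finite sums, using between $d$ and $nd$ stored numbers. Poirion et al. (2026) run Frank-Wolfe in random subspaces, but on strongly convex sets. Sparse Frank-Wolfe solutions, and lower bounds on their sparsity, go back to Clarkson (2010) and Jaggi (2013). Yurtsever et al. (2017) save storage by sketching the iterate. Cai et al. (2022) apply sparse recovery to gradients that are assumed compressible.

The exact-value lower bounds of Dorn et al. (2026) and Xia and Yuan (2026) do not restrict memory. The trade-offs of Marsden et al. (2022) and Chen and Peng (2023) concern first-order oracles and memory between $d$ and $d^2$. We know of no earlier tight trade-off for zeroth-order optimization with memory below the dimension.

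We borrow several tools:

- The algorithm uses heavy-hitter search (Charikar et al. 2002, Cormode and Muthukrishnan 2005), sampling under deletions (Frahling et al. 2005), and Maurey's sampling argument (Pisier 1981).
- The lower bound cuts the computation into segments as in Borodin and Cook (1982), and uses a hidden chain in the spirit of Carmon et al. (2020).
- Lemma 4 adapts to linear measurements the idea of doubling the planted set from Klauck (2010).

### 1.2. Contributions

- **A replacement for the gradient estimate.** We give a Frank-Wolfe method whose memory depends on $d$ only through logarithms. It assumes no sparsity of the gradient.
- **Simultaneous optimality for convex objectives.** The method attains the least possible memory and the least possible number of queries, up to logarithms.
- **A tight trade-off for non-convex objectives.** For memory between $K$ and $K^{4/3}$, the optimal product of memory and queries is $\widetilde\Theta(ndK^{4/3})$.

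## 2. Preliminary

### 2.1. Notation and Assumption

Norms are Euclidean. We write $f^*=\min_{\mathcal X}f$ and
$$\operatorname{gap}(x)=\langle\nabla f(x),x\rangle-\min_j\partial_jf(x).$$
For convex $f$ we have $f(x)-f^*\le\operatorname{gap}(x)$. Throughout, $K=L/\varepsilon$ and $2\le K\le d$.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2.** For a fixed integer $\nu\ge4$, we have $n\le d^\nu$, and $|f_i(x)|\le Ld^\nu$ whenever $\|x\|\le2$.

Assumption 2 lets a number fit in a *word* of $O(\log d)$ bits. Constants may depend on $\nu$, and tildes hide powers of $\log d$.

An *$(S,Q)$-algorithm* has a state in $\{0,1\}^S$ and runs for $Q$ steps. In each step the state determines a pair $(i,x)\in[n]\times\mathbb R^d$. The next state is a function of the old state and the exact value $f_i(x)$. The output is a function of the last state. All these maps may depend on the step number and on a random tape.

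The algorithm *solves* a class of instances if, on each of them, it outputs $x\in\mathcal X$ with $\operatorname{gap}(x)\le\varepsilon$ with probability at least $2/3$. Our own algorithm stores its counters and seeds, and generates each query point coordinate by coordinate.

### 2.2. Zeroth-Order Gradient Estimate

For the upper bounds we scale so that $L=1$. Then
$$\Big|\frac{f(x+\mu v)-f(x)}{\mu}-\langle\nabla f(x),v\rangle\Big|\le\frac\mu2\|v\|^2 .$$
So for $\|v\|\le\sqrt d$, a directional derivative can be computed to any accuracy $d^{-O(1)}$ with $O(1)$ words and two *evaluations* of $f$. Each evaluation costs $n$ queries.

Given a tolerance $\delta$, let $\hat g(x)$ be the vector of partial derivatives computed in this way, with $\|\hat g(x)-\nabla f(x)\|\le\delta/4$. It is a deterministic function of $x$. Its entries are computed on demand, and the vector is never stored.

## 3. Low-Memory Zeroth-Order Frank-Wolfe Framework

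### 3.1. Algorithm Development

Fix a starting point $x_0$ and define
$$V_\ell=\{j:\lfloor \hat g_j(x_0)/\delta\rfloor=\ell\},\qquad \mathcal C(x)=\{j:|\hat g_j(x)-\hat g_j(x_0)|\ge\delta\},$$
$$\lambda(x)=\langle\hat g(x),x\rangle,\qquad \ell(x)=\lfloor\lambda(x)/\delta\rfloor-4 .$$
The sets $V_\ell$ are the *levels*, and $\mathcal C(x)$ is the set of *changed* coordinates. An index $j$ is *improving* at $x$ if $\hat g_j(x)\le\lambda(x)-2\delta$. We find improving indices with three devices.

- **Scanning.** The difference $\nabla f(x)-\nabla f(x_0)$ has bounded norm, however large the gradient is. So $\mathcal C(x)$ can be enumerated cheaply (Lemma 1).
- **A table of levels.** Let $w=\Theta(K\log^2d)$. A level with at most $w$ members is stored as a list, and a larger level as a $w$-word sketch that supports deletions (Lemma 2). Level $\ell$ therefore has *cost* $\min\{|V_\ell|,w\}$. *Loading from $F$* stores the levels in $[F,F')$, where $F'\le\infty$ is maximal subject to total cost at most $s$.
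- **A witness.** The levels below $F$ are forgotten. We keep one point $\bar x$ such that $\mathcal C(\bar x)$ contains all of them, so a scan recovers them.

**Algorithm 1.** *Input:* $x_0$, given as an average of $O(K)$ vertices; a tolerance $\delta$; a capacity $s\ge2w$.

Set $M=\lceil16/\delta\rceil$, $x=\bar x=x_0$ and $F=-\infty$. Load from $F$. Then repeat the following round.

1. Let $x'$ be the average of $M$ vertices drawn independently from the distribution $x$. Redraw until $f(x')-f(x)$, computed to within $\delta/32$, is at most $3\delta/32$. Set $x=x'$.
2. For $m=M,\dots,2M-1$:
   - (a) Scan $\mathcal C(x)$ and $\mathcal C(\bar x)$. If an index $j$ that is improving at $x$ appears, go to (d).
   - (b) Scan $\mathcal C(x)$ and delete its members from a copy of the table. If a stored level $\ell\le\ell(x)$ still yields a member $j$, go to (d).
   - (c) If $F'>\ell(x)$, **return** $x$. Otherwise set $\bar x=x$ and $F=F'$, load from $F$, and go to (b).
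   - (d) Set $x=(mx+e_j)/(m+1)$.

Line (d) is a Frank-Wolfe step of size $1/(m+1)$. It appends one vertex to the list that represents $x$.

### 3.2. Complexity Analysis

#### 3.2.1. Convex Objective

**Theorem 1.** *The instances that satisfy Assumptions 1–2 with $f$ convex on $\mathbb R^d$ are solved with*
$$S=O(K\log^3d),\qquad Q=O\big(nd\log K+nK^2\log^3d\big).$$

#### 3.2.2. Non-Convex Objective

**Theorem 2.** *There is a constant $C$ such that, for every $S\ge CK\log^3d$, the instances that satisfy Assumptions 1–2 are solved with $S$ bits and*
$$Q=O\Big(nd\Big(1+\frac{K^{4/3}\log^{7/3}d}{S}\Big)+nK^4\log^3d\Big).$$

#### 3.2.3. Lower Bound

**Theorem 3.** *There are constants $C,c>0$ such that the following holds when $C\log^2d\le K\le d^{1/3}$. Consider the instances that satisfy Assumptions 1–2 and in which every $f_i$ is $L$-smooth.*

*(i) An $(S,Q)$-algorithm that solves the convex ones has $S\ge cK\log d$ and $Q\ge c\,nd/\log d$.*

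*(ii) An $(S,Q)$-algorithm that solves all of them has*
$$Q\cdot S\ge c\,\frac{nd\,K^{4/3}}{\log^{5/3}d}.$$

**Corollary 1.** *Let $C\log^2d\le K\le d^{1/4}$ and $S\ge CK\log^3d$. With $S$ bits, the optimal number of queries is $\widetilde\Theta(nd)$ for convex objectives and $\widetilde\Theta(nd(1+K^{4/3}/S))$ for non-convex objectives.*

**Proof:** Since $K^4\le d$, the last terms in Theorems 1 and 2 are $\widetilde O(nd)$. Theorem 3 matches the remaining terms. $\square$

## 4. Main Proof

The lemmas of this section are proved in Appendices A–C.

### 4.1. Proof of Theorems 1 and 2

Let $1/(12K)\le\delta\le1/2$ and $\sqrt\delta\le\rho\le10$, and put $T=4\rho^2/\delta^2$.

**Lemma 1.** *If $\|\nabla f(x)-\nabla f(x_0)\|\le\rho$, then $\mathcal C(x)$ can be enumerated without repetition using $O(T\log^3d)$ evaluations and $O(\log d)$ extra words. The failure probability can be made any fixed negative power of $d$.*

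**Lemma 2.** *A load takes $O(d)$ evaluations and $O(s)$ words. With probability at least $1-1/(100d)$, the following holds for all levels $\ell$ and all averages $x$ of at most $2M$ vertices. After the members of $\mathcal C(x)$ are deleted, the record of level $\ell$ yields a member of $V_\ell\setminus\mathcal C(x)$ whenever one exists.*

**Lemma 3.** *Suppose that $f(x_0)-f^*\le\Delta\le6$, and that $\|\nabla f(x)-\nabla f(x_0)\|\le\rho$ for all $x\in\mathcal X$ with $f(x)\le f(x_0)+\delta/8$. With probability at least $1-1/(10d)$, Algorithm 1 returns a point of gap at most $6\delta$. It uses $O(s)$ words, and its number of evaluations is*
$$O\Big(d\Big(1+\frac{T^{1/3}w^{2/3}}s\Big)+\Big(1+\frac\Delta\delta\Big)\frac{T\log^3d}{\delta}\Big). \tag{2}$$

A run that exceeds this budget is aborted. For both theorems we start at the vertex $e_j$ that minimizes $\hat g_j(e_1)$, which takes $O(d)$ evaluations to find. On $\mathcal X$, the function $f$ is within $1$ of its linearization at $e_1$. Hence $f(e_j)-f^*\le3$.

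**Proof of Theorem 1:** Run Algorithm 1 with $s=2w$ for $\delta=\frac12,\frac14,\dots$, until $6\delta\le\varepsilon$. Start each run at the output of the previous one, so that $\Delta=12\delta$ is valid.

Let $x^*$ minimize $f$ on $\mathcal X$. Co-coercivity and the optimality of $x^*$ give, for $x\in\mathcal X$,
$$\tfrac12\|\nabla f(x)-\nabla f(x^*)\|^2\le f(x)-f^*-\langle\nabla f(x^*),x-x^*\rangle\le f(x)-f^* .$$
So Lemma 3 applies with $\rho^2=104\delta$. Then $T=O(1/\delta)=O(w)$, and (2) is $O(d+\delta^{-2}\log^3d)$. Summing over the $O(\log K)$ runs gives the bound. The total failure probability is below $1/3$. $\square$

**Proof of Theorem 2:** Apply Lemma 3 once, with $\delta=\varepsilon/6$, $\Delta=3$, $\rho=\sqrt2$ and $s=\Theta(S/\log d)$. Then $T=O(K^2)$ and $T^{1/3}w^{2/3}=O(K^{4/3}\log^{4/3}d)$. $\square$

### 4.2. Proof of Theorem 3

**A planted matrix.** For $G\in\mathbb R^{n\times D}$, put $Z_j=n^{-1/2}\sum_iG_{ij}$. Let $t\ge1$, and fix intervals $I_1,\dots,I_u\subset[-t,t]$ of positive length. Choose distinct indices $j_1,\dots,j_u$ uniformly at random. The columns of $G$ are independent standard Gaussian vectors, except that column $j_b$ is conditioned on $Z_{j_b}\in I_b$. A *measurement* returns the inner product of one row of $G$ with a chosen vector.

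**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. If $u^2t^4\le c_0D$, then a procedure that makes at most $c_0nD/t^2$ adaptive measurements outputs the set $\{j_1,\dots,j_u\}$ with probability at most $3\cdot2^{-u/2}$.*

**The instance.** Let $k=\Theta(K)$ be an integer, fixed below, and set
$$q=2\nu+8,\quad \gamma=\frac1{64\log_2(d+1)},\quad p=\lfloor(\gamma^2k)^{1/3}\rfloor,\quad t=4\sqrt{\log d},\quad \varepsilon_0=\frac1{100qk},$$
$$H=\frac{2(p+1)}k,\qquad \kappa=\frac\gamma{8000qk},\qquad r=\frac\kappa{200qH},\qquad r'=\frac1{40q}.$$
When the constant $C$ in Theorem 3 is large, $d$ and $k$ are large, $p\ge1$ and $H\le1$.

Write $x=(y,z)$, where $y$ has $\lfloor d/2\rfloor$ coordinates, and let $y(P)=\sum_{j\in P}y_j$. Take a planted matrix $G$ whose columns are indexed by the coordinates of $y$. It has $pk$ planted columns, forming *bands* $P_1,\dots,P_p$ of size $k$. Put $g_j=t+Z_j$. The columns in $P_\ell$ are conditioned on
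$$\Big|g_j-\frac{2\ell}k\Big|\le\frac1{100k}. \tag{3}$$
Let $\mathcal E$ be the event that $|Z_j|\le t-1$ for all unplanted $j$, and $|G_{ij}|\le d$ for all $i,j$. Its probability is at least $0.99$. On $\mathcal E$, every unplanted $j$ has $g_j\ge1$.

Independently of $G$, choose *keys* $A_1,B_1,\dots,A_p,B_p$ as uniformly random disjoint $q$-sets of coordinates of $z$. Fix two smooth nondecreasing functions:

- $\chi$ is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\chi'\le2$.
- $\psi$ takes values in $[0,5]$ and has $\psi'\le1$, with $\psi'=1$ on $[0,3]$ and $\psi'=0$ outside $(-1,4)$.

For $1\le\ell\le p$ define
$$\alpha^-_\ell=\prod_{j\in A_\ell}\chi\Big(\frac{z_j}r-1\Big),\qquad \alpha_\ell=\prod_{j\in A_\ell}\chi\Big(\frac{z_j}r-2\Big),\qquad a_\ell=\sum_{j\in A_\ell}\psi\Big(\frac{z_j}r\Big),$$
$$\beta_\ell=\prod_{j\in B_\ell}\chi\Big(\frac{z_j}{r'}-2\Big),\qquad b_\ell=\sum_{j\in B_\ell}\psi\Big(\frac{z_j}{r'}\Big),\qquad \Gamma_\ell=\chi\Big(2-\frac1{\gamma k}\sum_{j\in P_\ell}(1-4ky_j)_+^2\Big).$$
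Put $\alpha_0=1$ and $\alpha_{p+1}=b_0=0$, and let
$$N=\sum_{\ell=1}^p\Big[H\beta_\ell\,y(P_1\cup\dots\cup P_\ell)-4H\alpha_\ell(5q+b_\ell-b_{\ell-1})-\kappa\big(\alpha_{\ell-1}\Gamma_\ell+\alpha_\ell^-+\alpha_{\ell+1}\big)a_\ell\Big]. \tag{4}$$
The components are
$$f_i(x)=\sum_j(t+\sqrt n\,G_{ij})\,y_j+\tfrac12\|y\|^2+22H\sum_jz_j+\chi(2-\|x\|^2)\,N(x).$$
In their average $f$, the first sum becomes $\langle g,y\rangle$.

The instance works as follows. Spreading $y$ over $P_\ell$ opens the gate $\Gamma_\ell$, which attracts mass to $A_\ell$. This in turn moves mass from $B_{\ell-1}$ to $B_\ell$. The factor $\beta_\ell$ then raises the price of the first $\ell$ bands, so $y$ moves on to $P_{\ell+1}$.

**Lemma 5.** *Every $f_i$ is $L_0$-smooth for a constant $L_0\ge1$. On $\mathcal E$, every $x\in\mathcal X$ with $\operatorname{gap}(x)\le\varepsilon_0$ has $\alpha_p=1$.*

**Proof of Theorem 3:** Take $k=\lfloor K/(100qL_0)\rfloor$. After scaling the instance by $L/L_0$, a gap of at most $\varepsilon$ corresponds to a gap of at most $\varepsilon_0$ before scaling. On $\mathcal E$ we have $|f_i(x)|=O(d^{(\nu+3)/2})$ for $\|x\|\le2$, so Assumption 2 holds. By averaging, we may fix the random tape so that, with probability at least $0.6$, the event $\mathcal E$ occurs and the algorithm succeeds.

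*Part (i).* Here we use a simpler instance. Take $y=x$, plant a single band $P_1$, and keep only the first two terms of $f_i$. This instance is convex.

Let $\mathcal E$ hold and let $\operatorname{gap}(y)\le\varepsilon_0$. Step 4 of Appendix C gives $y_j\ge1/(4k)$ on $P_1$. The smallest partial derivative is at most $4/k$, and those outside $P_1$ are at least $1$. So the mass outside $P_1$ is at most $2\varepsilon_0<1/(4k)$.

A successful output therefore determines $P_1$. This forces $2^S\ge0.6\binom dk$, and so $S=\Omega(K\log d)$ and $S\ge k$. Each query amounts to one measurement, so Lemma 4 with $u=k$ gives $Q=\Omega(nd/\log d)$.

*Part (ii).* Put $J=\lceil8S/k\rceil\le9S/k$ and $Q_0=\lfloor c_0nd/(6t^2)\rfloor$. If $p<J$, the claim follows from (i). Otherwise it suffices to prove $Q>\lfloor p/J\rfloor Q_0$. Suppose this fails. Then in particular $Q\le d^{\nu+2}$.

*The gates are opened in order.* Obtain $N^{(m)}$ from (4) by setting $\alpha_\ell,\alpha^-_\ell,\beta_\ell,\Gamma_\ell$ to zero for all $\ell>m$. It depends only on the keys and bands with index at most $m$.

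Consider a modified oracle with a counter $m$, initially $0$. On a query with $\|x\|^2<2$ and $\Gamma_{m+1}>0$, it first increases $m$ by one. It answers every query with $N^{(m)}$ in place of $N$.

Call a query, or the output, *lucky* if $\|x\|^2<2$ and $z_j>r$ on the whole of some key whose index exceeds the counter before that query. An answer to a query that is not lucky is correct. Indeed, $\alpha_\ell,\alpha_\ell^-,\beta_\ell$ then vanish above the old counter. The remaining deleted term contains $\alpha_m\Gamma_{m+1}$, where $\alpha_m=0$ if the counter has just increased and $\Gamma_{m+1}=0$ otherwise.

Given the history, each key above the counter is a uniform $q$-subset of at least $d/3$ coordinates. At most $2/r^2=O(k)=O(d^{1/3})$ coordinates of the query exceed $r$. So the probability that some point is lucky is at most $2p(Q+1)d^{-q/2}\le0.01$.

By Lemma 5, a successful output that is not lucky requires $m=p$. Hence, with probability at least $1/2$, the event $\mathcal E$ holds and the counter reaches $p$.

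*Opening $J$ gates takes more than $Q_0$ queries.* Fix $J$ consecutive bands and put $u=Jk$. Condition on all keys, and on all other bands together with their columns. What remains is a planted matrix with $u$ planted columns among $D\ge d/3$. Since $u\le pk$ and $C\log^2d\le K\le d^{1/3}$, we have $u^2t^4\le c_0D$ and $128k^2Jn\le Q_0$.

Consider the query that raises the counter to $\ell$. Its set $Y=\{j:y_j>1/(8k)\}$ has at most $128k^2$ elements. Since $\Gamma_\ell>0$, the set $Y$ misses fewer than $8\gamma k$ elements of $P_\ell$.

Suppose that $\mathcal E$ holds and that the $J$ increases occur within $Q_0$ consecutive queries. Write down:

- the state just before the first of these increases;
- the times of the $J$ increases;
- the missed elements of each of the $J$ bands.

The number of possible descriptions is at most
$$2^S\,Q^J\,(d+1)^{8\gamma u}\le2^{3u/8}.$$

Each description defines a measurement procedure. It simulates the algorithm from the stated time and state, for at most $Q_0$ queries. At each stated time it reads the columns in $Y$, keeps those that satisfy (3), and adds the stated missed elements. It aborts if $|Y|>128k^2$.

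For the true description this recovers the next band exactly. The procedure then knows $N^{(m)}$, and can answer each query with one measurement. It therefore finds all $u$ planted columns with at most $2Q_0$ measurements.

By Lemma 4 and a union bound over descriptions, the supposed event has probability at most $3\cdot2^{-u/8}$. Apply this to $\lfloor p/J\rfloor$ disjoint groups of bands. The probability that $\mathcal E$ holds and the counter reaches $p$ within $\lfloor p/J\rfloor Q_0$ queries is then at most $3p\,2^{-k/8}<1/2$. This is a contradiction. $\square$

## 5. Conclusion

On the simplex and the $\ell_1$ ball, the dense gradient estimate of zeroth-order Frank-Wolfe can be replaced by a small table. Near-optimal query complexity needs $\widetilde\Theta(K)$ bits for convex objectives and $\widetilde\Theta(K^{4/3})$ bits for non-convex ones. Below the latter size, the number of queries grows in inverse proportion to the memory.

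The non-convex bounds match only for $d\ge K^4$, and only up to logarithms. We have not optimized constants or run experiments. Smaller dimensions and other feasible sets remain open.

## Appendix A: Proofs of Section 4.1

**Proof of Lemma 1:** Put $v=\nabla f(x)-\nabla f(x_0)$. Each $j\in\mathcal C(x)$ has $|v_j|\ge\delta/2$, so $|\mathcal C(x)|\le T$.

In one repetition, draw a pairwise independent hash of $[d]$ into $B=\Theta(T\log d)$ buckets. Independently, draw pairwise independent signs $\sigma_j$. Process the buckets one at a time. For each binary digit, compute $\sum\sigma_jv_j$ to within $\delta/16$, summing over the indices in the bucket whose digit is $1$. Decode the digit as $1$ if the result has absolute value at least $\delta/4$.

Fix $j\in\mathcal C(x)$. In each test for its bucket, the other indices contribute a term with second moment at most $\rho^2/B$. This term exceeds $\delta/8$ in absolute value with probability at most $16T/B$. So all digits of $j$ are decoded correctly with probability at least $1/2$. Hence $O(\log d)$ repetitions find all of $\mathcal C(x)$.

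Report a decoded index only if it belongs to its bucket, passes a direct test of membership in $\mathcal C(x)$, and was not decoded from its bucket in an earlier repetition. The last condition is checked by recomputation from the stored seeds, using $O(\log^2d)$ evaluations. This check occurs $O(T\log d)$ times. The total is $O(T\log^3d)$ evaluations. $\square$

**Proof of Lemma 2:** Choose $h=O(\log d)$ with $2^h\ge4d$. Independently draw $\Theta(K\log d)$ pairwise independent hashes $\phi:[d]\to\{0,\dots,2^h-1\}$, shared by all levels. For each $\phi$ and each $i\le h$, the sketch of a set stores the number and the sum of its members with $\phi(j)<2^{h-i}$. This takes $w=\Theta(K\log^2d)$ words and supports insertions and deletions. Whenever a count equals one, the corresponding sum is a member.

Fix a nonempty set $V$, and choose $i$ with $\theta=2^{-i}|V|\in(1/4,1/2]$. One hash gives count one with probability at least $\theta(1-\theta)\ge1/8$. The sets $V_\ell\setminus\mathcal C(x)$ do not depend on the hashes, and at most $d(d+1)^{2M}$ of them are nonempty. A union bound proves the second claim.

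To load, begin with $F'=\infty$ and compute $\hat g_j(x_0)$ for $j=1,\dots,d$. Insert $j$ if its level lies in $[F,F')$, converting a list into a sketch when it outgrows $w$. While the total cost exceeds $s$, discard the highest stored level and set $F'$ equal to that level. $\square$

**Proof of Lemma 3:** We argue up to the first failure of a scan or a sketch. For $j\in V_\ell\setminus\mathcal C(x)$, the definitions give
$$\ell\le\ell(x)\ \Rightarrow\ j\text{ is improving},\qquad \ell>\ell(x)\ \Rightarrow\ \hat g_j(x)\ge\lambda(x)-5\delta. \tag{5}$$

*Correctness.* We maintain the invariant that all levels below $F$ lie in $\mathcal C(\bar x)$. Suppose line (c) is reached. Then no index in $\mathcal C(x)\cup\mathcal C(\bar x)$ is improving. Every level $\ell<F'$ with $\ell\le\ell(x)$ lies in $\mathcal C(x)$. For $\ell<F$ this follows from the invariant and (5), and for $\ell\ge F$ it follows from line (b).

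If $F'\le\ell(x)$, this shows that the update preserves the invariant. If $F'>\ell(x)$, then (5) gives $\min_j\hat g_j(x)\ge\lambda(x)-5\delta$. Hence $\operatorname{gap}(x)\le6\delta$.

*Number of steps.* The index in line (d) is improving, so $\langle\nabla f(x),x-e_j\rangle\ge\delta$. The step decreases $f$ by at least
$$\frac\delta{m+1}-\frac1{(m+1)^2}\ge\frac\delta{4M}.$$
Line 1 increases $f$ by at most $\delta/8$, so each complete round decreases $f$ by at least $\delta/8$. There are therefore at most $1+8\Delta/\delta$ rounds. Also, every iterate has $f(x)\le f(x_0)+\delta/8$, so Lemma 1 applies to every scan.

In line 1, smoothness gives $\mathbb Ef(x')\le f(x)+1/(2M)\le f(x)+\delta/32$. By Markov's inequality for $f(x')-f^*$, a draw has $f(x')\le f(x)+\delta/16$ with probability $\Omega(\delta)$. Such a draw is accepted. So $O(\delta^{-1}\log d)$ draws per round suffice, except with probability an arbitrarily high fixed power of $1/d$.

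*Number of loads.* Consider the last time that line (c) triggers a load. Then $F'\le\ell(x)$, and no index of a level below $F'$ is improving. So for $j\in V_\ell$ with $\ell<F'$,
$$\hat g_j(x)-\hat g_j(x_0)\ge\lambda(x)-2\delta-(\ell+1)\delta\ge(F'-\ell)\delta .$$
Since $\|\hat g(x)-\hat g(x_0)\|\le2\rho$, it follows that
$$\sum_{\ell<F'}|V_\ell|\,(F'-\ell)^2\le T .$$
Split these levels at distance $i=\lceil(T/w)^{1/3}\rceil$ from $F'$. Their total cost is at most
$$iw+T/i^2\le w+2T^{1/3}w^{2/3}.$$
The discarded tables hold disjoint ranges of these levels. By maximality, each has cost greater than $s-w\ge s/2$. Hence there are $O(1+T^{1/3}w^{2/3}/s)$ loads. This number is also $O(1/\delta)$.

Each step and each load causes $O(1)$ scans, and computing $\lambda(x)$ takes $O(M)=O(T)$ evaluations. This gives (2). A union bound over the polynomially many random operations gives the stated probability. $\square$

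## Appendix B: Proof of Lemma 4

We may assume that the procedure is deterministic. Write $U=\{j_1,\dots,j_u\}$.

**A doubled experiment.** Plant $u$ further columns at uniformly random new positions $U'=(j_1',\dots,j_u')$, using the same intervals. Given $G$ and the unordered pairs $\{j_b,j_b'\}$, the $2^u$ ways to designate the unprimed members are equally likely. So in this experiment
$$\mathbb P'(\text{output}=U)\le2^{-u}. \tag{6}$$
We show that the extra columns cannot lower the success probability by much.

**The posterior law.** In the original experiment, condition on $U$ and its columns. From now on, $Z$ refers to the other $D-u$ columns, which are standard Gaussian. Let $\Pi_i$ project onto the span of the measurement vectors used on row $i$, restricted to these columns. Given the transcript $\tau$, the rows are independent Gaussians with covariances $I-\Pi_i$. Hence
$$Z\mid\tau\sim\mathcal N(\mu,I-V),\qquad V=\frac1n\sum_i\Pi_i,\qquad 0\preceq V\preceq I,\qquad \operatorname{tr}V\le\frac{c_0D}{t^2}.$$

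For fixed $\theta$, computing $\mathbb Ee^{\langle\theta,Z\rangle}$ by conditioning on $\tau$ gives $\mathbb E\exp(\langle\theta,\mu\rangle-\theta^\top V\theta/2)=1$. Integrating over $\theta\sim\mathcal N(0,I)$ gives
$$1=\mathbb E\Big[\det(I+V)^{-1/2}e^{\mu^\top(I+V)^{-1}\mu/2}\Big]\ge\mathbb E\,e^{\|\mu\|^2/4-\operatorname{tr}V/2}.$$
So $\|\mu\|^2\le2\operatorname{tr}V+4u$, except with probability $e^{-u}$. Call a transcript with this property *regular*.

**Adding columns to a regular transcript.** A regular transcript has $\sum_j(\mu_j^2+V_{jj})\le7c_0D/t^2$. So at least $99\%$ of the columns satisfy $\mu_j^2+V_{jj}\le800c_0/t^2$. The tuple $U'$ consists of such columns with probability at least $0.98^u$.

Given this, the off-diagonal part of the submatrix $V_{U'}$ has expected squared Frobenius norm at most $2u^2\operatorname{tr}V/D^2\le2c_0^2/t^4$. By Markov's inequality, a fraction at least $0.98^u/2$ of all tuples $U'$ therefore satisfy
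$$\|V_{U'}\|\le802c_0/t^2,\qquad \|\mu_{U'}\|\le\sqrt{800c_0u}\,/t .$$
For such a tuple and any $\zeta\in[-t,t]^u$, the logarithm of the ratio of the posterior density of $Z_{U'}$ to its prior density is at least
$$\frac{\|\zeta\|^2}2-\frac{(\|\zeta\|+\|\mu_{U'}\|)^2}{2(1-\|V_{U'}\|)}\ge-O(\sqrt{c_0})\,u .$$

By Bayes' rule, planting $U'$ multiplies the likelihood of $\tau$ by
$$\frac{\mathbb P(Z_{j_b'}\in I_b\text{ for all }b\mid\tau)}{\mathbb P(Z_{j_b'}\in I_b\text{ for all }b)} .$$
For small $c_0$, the average of this ratio over $U'$ is thus at least $2^{-u/2}/2$ on every regular transcript. Together with (6), this gives
$$\mathbb P(\text{output}=U)\le2\cdot2^{u/2}\cdot2^{-u}+e^{-u}\le3\cdot2^{-u/2}.\qquad\square$$

## Appendix C: Proof of Lemma 5

**Smoothness.** Work on the ball $\|x\|^2\le2$. There only $O(1)$ of the $\beta_\ell$ are nonzero, and their first two derivatives are $O(1)$. The linear form $H\,y(P_1\cup\dots\cup P_\ell)$ has norm at most $H\sqrt{pk}=O(1)$. So the first terms of (4) have an $O(1)$-smooth sum.

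Put $W=k^{-1}\sum_{j\in P_\ell}(1-4ky_j)_+^2$. This function is $32k$-smooth and satisfies $\|\nabla W\|^2=64kW$. Since $\Gamma_\ell$ varies only where $W\le2\gamma$, it is $O(k/\gamma)$-smooth, and $\|\nabla\Gamma_\ell\|^2=O(k/\gamma)$.

We have $r=\Theta(\gamma/p)$ and $\kappa\le H$. So each remaining term of (4) has smoothness constant
$$O\Big(\frac H{r^2}+\frac{\kappa k}\gamma\Big)=O\Big(\frac{p^3}{\gamma^2k}+1\Big)=O(1).$$
Each coordinate appears in $O(1)$ of these terms, so $N$ is $O(1)$-smooth on the ball. Since $N(0)=0$ and $\nabla N(0)=0$, both $N$ and $\nabla N$ are $O(1)$ there. The product $\chi(2-\|x\|^2)N$ is therefore $O(1)$-smooth on $\mathbb R^d$. On $\mathcal X$ its gradient equals $\nabla N$.

**Partial derivatives.** Let $x\in\mathcal X$ have gap at most $\varepsilon_0$. In this appendix put $\lambda=\min_j\partial_jf(x)$. Then
$$\sum_jx_j(\partial_jf-\lambda)\le\varepsilon_0, \tag{7}$$
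and every summand is nonnegative. The partial derivatives are as follows.

- For $j\in P_\ell$, we have $\partial_jf=2\ell/k+y_j+H\sum_{i\ge\ell}\beta_i$ up to an error of $1/(50k)$. This uses (3) and the bound $5q\kappa\cdot16/\gamma=1/(100k)$ on the contribution of the gate.
- For the other coordinates of $y$, we have $\partial_jf\ge1$.
- For $j\in A_\ell$, since $N$ is nonincreasing in $\alpha_\ell$ and $\alpha_\ell^-$,
$$\partial_jf\le22H-200qH\,(\alpha_{\ell-1}\Gamma_\ell+\alpha^-_\ell+\alpha_{\ell+1})\,\psi'(z_j/r).$$
If $z_j\ge4r$, then $\partial_jf=22H$.
- For $j\in B_\ell$, with some $\theta_j\in[0,80qH]$,
$$\partial_jf=22H+\theta_j-160qH(\alpha_\ell-\alpha_{\ell+1})\,\psi'(z_j/r').$$
- For the other coordinates of $z$, we have $\partial_jf=22H$.

**Step 1: the $\alpha_\ell$ are ones followed by zeros.** The coordinates of the sets $A_\ell$ with $z_j<4r$ carry mass at most $4rqp\le1/10$. Every other partial derivative is at least $-160qH$. So (7) gives $\lambda\ge-160qH-2\varepsilon_0$.

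Suppose that $\alpha_{\ell-1}\Gamma_\ell+\alpha_\ell^-+\alpha_{\ell+1}\ge1$. A coordinate $j\in A_\ell$ with $z_j\le3r$ would then have $\partial_jf\le22H-200qH<\lambda$, which is impossible. Therefore
$$\alpha_{\ell-1}\Gamma_\ell+\alpha_\ell^-+\alpha_{\ell+1}\ge1\quad\Longrightarrow\quad\alpha_\ell=1. \tag{8}$$
If $\alpha_\ell>0$, then $\alpha_\ell^-=1$. So (8) gives $\alpha_\ell=1$, and then $\alpha_{\ell-1}=1$. Thus, for some $m\ge0$, we have $\alpha_\ell=1$ for $\ell\le m$ and $\alpha_\ell=0$ for $\ell>m$. Suppose for a contradiction that $m<p$.

**Step 2: $\beta_m=1$ if $m\ge1$.** Call a coordinate *exceptional* if it lies in some $A_\ell$ with $z_j<4r$, or in $B_m$ with $z_j<4r'$. Exceptional coordinates carry mass at most $1/5$.

All other coordinates of $z$ have $\partial_jf\ge22H$, and all coordinates of $y$ have $\partial_jf\ge0$. So (7) gives $\lambda\ge-2\varepsilon_0$. A coordinate $j\in B_m$ with $z_j\le3r'$ would have $\partial_jf\le22H-80qH<\lambda$. Hence $\beta_m=1$.

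**Step 3: all other $\beta_\ell$ vanish.** Each nonzero $\beta_\ell$ uses mass more than $2qr'=1/20$, so $\sum_\ell\beta_\ell\le20$. The smallest coordinate of $y$ in $P_1$ then shows that $\lambda\le21H$.

By (7), the non-exceptional coordinates of $z$ carry mass at most $\varepsilon_0/H\le1/(400q)<2r'$. Hence $\beta_\ell=0$ for $\ell\ne m$, and the total mass $\sigma$ of $y$ is at least $3/4$.

**Step 4: the next gate is open.** Put $\ell=m+1$ and $\sigma'=y(P_\ell)$. On $P_\ell$, we have $\partial_jf=2\ell/k+y_j$ up to $1/(50k)$. Every other coordinate of $y$ has $\partial_jf\ge2(\ell+1)/k-1/(50k)$.

Suppose that some $j\in P_\ell$ has $y_j<1/(4k)$. Then $\lambda\le(2\ell+0.27)/k$. By Cauchy–Schwarz, the coordinates of $y$ contribute to (7) at least
$$\frac{\sigma'^2+2(\sigma-\sigma')-0.29\,\sigma}k\ \ge\ \frac{\sigma^2-0.29\,\sigma}k\ >\ \varepsilon_0 .$$
This is impossible, so $y_j\ge1/(4k)$ on all of $P_\ell$. Then $\Gamma_{m+1}=1$, and (8) gives $\alpha_{m+1}=1$. This contradicts the choice of $m$. Hence $\alpha_p=1$. $\square$

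## Appendix D: The $\ell_1$ Ball

By scaling, take the radius to be $1$. For the upper bounds, write $x=x^+-x^-$ with $(x^+,x^-)$ in the simplex of $\mathbb R^{2d}$. The resulting function is $2L$-smooth and has the same Frank-Wolfe gap. Convexity is preserved.

For the lower bounds, subtract $d\sum_jx_j$ from every component of the hard instance. On $\mathcal E$, the original $f$ has $\|\nabla f\|_\infty=O(t)$ on the ball. The gap of the new function over the ball is therefore
$$d\Big(1-\sum_jx_j\Big)+\langle\nabla f(x),x\rangle-\min_j\partial_jf(x).$$
If this is at most $\varepsilon_0/2$, then $0\le1-\sum_jx_j=O(t/d)$. So $x$ is within $\ell_1$ distance $O(t/d)$ of the simplex. A nearest point of the simplex has gap at most $\varepsilon_0/2+O(t^2/d)\le\varepsilon_0$ for $f$. Thus Theorem 3 also holds on the $\ell_1$ ball. $\square$
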